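# Hardness of Observability Robustness under Sensor Failures: a Gram Matrix Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the smallest number of sensors that must fail before a linear time-invariant system becomes unobservable. Zhang, Xia and Liu proved that computing this number is NP-hard, even with dedicated sensors. We give a short proof of their theorem, directly from exact cover by 3-sets. The output matrix is the identity, and the state matrix is the Gram matrix of an explicit Vandermonde-type integer matrix. Beyond the PBH test, the argument only counts and adds the roots of a polynomial. A second short reduction, from the clique problem, treats structured systems with dedicated sensors. Both reductions also cover the variant in which state variables are blocked from the sensors.

**Index Terms**—Sensor failures, sparse observability, NP-hardness, Gram matrix, structured system

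## I. Introduction

A state estimator may have to work with sensors that are broken or controlled by an adversary. For a linear time-invariant (LTI) system, the state can be recovered despite $s$ corrupted sensors exactly when observability survives the loss of any $2s$ sensors [1], [2]. It is therefore natural to ask how many sensors must be lost before observability fails. Following Zhang, Xia and Liu [3], we call this the *minimal sensor removal observability problem (minSRO)*. Its companion, the *minimal state variable blocking observability problem (minSBO)*, counts the state variables that must be hidden from all sensors.

The main theorem of [3] states that the minSRO is NP-hard even with *dedicated* sensors, each of which reads a single state variable. Its proof starts from Khachiyan's theorem that detecting a vanishing maximal minor is NP-complete [4]. It then builds a state matrix by prescribing a complete eigenbasis. Mao, Mitra, Sundaram and Tabuada [5] independently proved hardness without the restriction to dedicated sensors. For structured systems, Zhang and Zhou [6] treated dedicated actuators with nonuniform costs, and [3] treated unit costs using sensors that read several states.

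This paper makes two contributions.

1. We reprove the main theorem of [3] in full, with identity output matrix and with a state matrix that is moreover symmetric and integral. No eigenbasis is constructed. We take $A=M^{\intercal}M$, where $M$ is chosen so that every nonzero vector in the range of $M^{\intercal}$ has many nonzero entries. A sparse eigenvector of $A$ must then lie in the kernel of $M$.
2. We reprove the two hardness theorems of [3] for structured systems by a single counting argument, using dedicated sensors and unit costs.

Both reductions use known ingredients. Encoding subset sums in Vandermonde-type minors goes back to Khachiyan [4] and Erickson [7], and our $M$ is a variant of Erickson's "weird moment curve". Encoding sets by digits is due to Karp [8]. The padded incidence pattern in the second reduction is Stockmeyer's (see [9, Theo. 3.3.6] and [10, Rem. 1]), and it also underlies the structured results of [3]. We prove every property of these ingredients that we need. The algorithms of [3] are not revisited.

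Section II states the problems, and Section III recalls two textbook criteria. Section IV proves the main theorem. Section V, which is independent of it, deals with structured systems. Section VI concludes.

**Notations:** $M_J$ and $M_{[J]}$ are the submatrices formed by the rows and by the columns of $M$ indexed by $J$, respectively. We write $\mathbf{col}\{\cdot\}$ for vertical stacking. A vector is *supported in* $S$ if its entries outside $S$ vanish.

## II. Problem Formulations

We study the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),$$
with $n$ states, $r$ sensors and rational matrices. The sensors are the rows of $C$, indexed by $V=\{1,\dots,r\}$. The minSRO is
$$\min_{S\subseteq V}|S|\quad\text{s.t. }(A,C_{V\setminus S})\text{ is unobservable.}\tag{Problem 1}$$

In a *structured* matrix, each entry is either a fixed zero or an independent free parameter $*$. A structured pair $(\bar A,\bar C)$ is *structurally observable* if some choice of the parameters makes it observable. The structured minSRO is
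$$\min_{S\subseteq V}|S|\quad\text{s.t. }(\bar A,\bar C_{V\setminus S})\text{ is not structurally observable.}\tag{Problem 2}$$

The minSBO (**Problem 3**) asks for the fewest columns of $C$ that must be set to zero to make $(A,C)$ unobservable. **Problem 4** is the same question for $(\bar A,\bar C)$ and structural observability.

In all our instances, sensor $j$ reads state $j$ and nothing else. Deleting row $j$ of the output matrix then has the same effect as zeroing column $j$. On these instances, Problem 3 coincides with Problem 1, and Problem 4 with Problem 2.

## III. Preliminaries

**Lemma 1** (PBH test, [11]). *The pair $(A,C)$ is unobservable if and only if $Cx=0$ for some eigenvector $x\in\mathbb C^n\setminus\{0\}$ of $A$.*

The next criterion is needed only in Section V. The digraph of $(\bar A,\bar C)$ has an arc from state $j$ to state $i$ when $\bar A_{ij}=*$, and an arc from state $j$ to sensor $i$ when $\bar C_{ij}=*$.

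**Lemma 2** (Lin's criterion; see [12], [13]). *The pair $(\bar A,\bar C)$ is structurally observable if and only if (a) every state has a path to a sensor, and (b) the $n$ columns of $\mathbf{col}\{\bar A,\bar C\}$ can be matched to distinct rows through free entries.*

## IV. Computational Complexity of Problems 1 and 3

The following statement contains [3, Theo. 1].

**Theorem 1.** *Problem 1 is NP-hard, even when $C=I_n$ and $A$ is a symmetric positive semidefinite integer matrix.*

We reduce from one of the basic NP-complete problems [14, SP2].

**Definition 1** (Exact cover by 3-sets). Given distinct three-element subsets $T_1,\dots,T_m$ of $\{1,\dots,3k\}$, decide whether $k$ of them partition $\{1,\dots,3k\}$.

**Proof of Theorem 1:** We may assume $2\le k\le m$.

*Step 1) The instance.* Put $n=m+2k$, so that $n>2k$, and let
$$b=\sum_{u=1}^{3k}(k+1)^u,\qquad a_j=\begin{cases}\sum_{u\in T_j}(k+1)^u,&1\le j\le m,\\[2pt] b+j,&m<j\le n.\end{cases}$$
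The $a_j$ are distinct positive integers. Those with $j>m$ exceed $b$, and adding $k$ of the others produces no carry in base $k+1$. Hence an exact cover exists if and only if some $k$ of the $a_j$ sum to $b$. Define
$$M=\begin{bmatrix}1&\cdots&1\\ a_1&\cdots&a_n\\ \vdots&&\vdots\\ a_1^{k-2}&\cdots&a_n^{k-2}\\ a_1^k-ba_1^{k-1}&\cdots&a_n^k-ba_n^{k-1}\end{bmatrix}\in\mathbb Z^{k\times n},\qquad A=M^{\intercal}M,\qquad C=I_n.$$
The entries of $M$ have absolute value at most $(b+n)^k$, so $A$ is computable in polynomial time. For $z\in\mathbb C^k$, the $j$th entry of $M^{\intercal}z$ is $f_z(a_j)$, where
$$f_z(t)=z_1+z_2t+\dots+z_{k-1}t^{k-2}+z_k\,(t^k-bt^{k-1}).$$
This polynomial has degree at most $k$, and it is zero only if $z=0$.

We claim that for every $S\subseteq V$ with $|S|=k$,
$$(A,C_{V\setminus S})\text{ is unobservable}\iff M_{[S]}\text{ is singular}\iff\sum_{j\in S}a_j=b.\tag{1}$$

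*Step 2) Counting roots.* By Lemma 1, the first condition says that $A$ has an eigenvector supported in $S$. If $M_{[S]}$ is singular, some $x\neq0$ supported in $S$ satisfies $Mx=0$, and so $Ax=0$.

Conversely, let $Ax=\lambda x$ with $x\ne0$ supported in $S$, and put $z=Mx$. Then $M^{\intercal}z=\lambda x$, so $f_z(a_j)=0$ for all $j\notin S$. This gives $n-k>k$ distinct roots, which forces $z=0$. Thus $Mx=0$, and $M_{[S]}$ is singular.

*Step 3) Adding roots.* The square matrix $M_{[S]}$ is singular exactly when its rows are dependent, that is, when some nonzero $f_z$ vanishes at the $k$ points $a_j$, $j\in S$. Such an $f_z$ is a scalar multiple of
$$g(t)=\prod_{j\in S}(t-a_j)=t^k-\Big(\sum_{j\in S}a_j\Big)t^{k-1}+\cdots.$$
So $M_{[S]}$ is singular if and only if $g$ itself has the form $f_z$, which holds if and only if $\sum_{j\in S}a_j=b$. This proves (1).

Removing further sensors never restores observability. By (1), the optimum of Problem 1 is therefore at most $k$ if and only if an exact cover exists. ∎

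The difficulty caused by $C=I_n$ is that every eigenvector of $A$ matters, including those unrelated to the encoded instance. In [3], these eigenvectors are chosen explicitly. A null space basis is computed and then shifted to remove its zero entries. A determinant argument selects a shift for which the resulting eigenbasis $P$ is invertible. Finally $A=P\Gamma P^{-1}$ is formed for a diagonal $\Gamma$, with encoding lengths bounded at each stage. The root count in Step 2 replaces all of this. The hardness of detecting a singular minor, which [3] imports from [4], is also proved above, in Steps 1 and 3.

The three corollaries drawn in [3] follow from the same instance.

**Corollary 1.** *Problem 3 is NP-hard. It is also NP-hard to compute the fewest actuators whose loss destroys controllability, and the fewest sensors and actuators in total whose loss destroys both observability and controllability.*

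**Proof:** Take the instance above with $B=I_n$, and let $r_{\min}$ be the optimum of Problem 1. Problem 3 has the same optimum, as noted in Section II. Since $A=A^{\intercal}$, duality shows that the other two optima are $r_{\min}$ and $2r_{\min}$. ∎

## V. Computational Complexity of Problems 2 and 4

The matrix $M^{\intercal}M$ depends on exact relations among its entries, so structured systems need a different instance. The next statement contains [3, Theos. 3 and 4]. Let $\bar I_r$ be the $r\times r$ diagonal pattern with free diagonal entries.

**Theorem 2.** *Problems 2 and 4 are NP-hard, even when $\bar C=[\bar I_r,\ 0_{r\times l}]$. The difference $l=n-r\ge0$ can be prescribed arbitrarily, as a constant or as an input in unary.*

For a set $F$ of states, let
$$N(F)=\{i:\bar A_{ij}=*\text{ for some }j\in F\}.$$
Call a nonempty set $F$ an *obstruction* if $N(F)\subseteq F$ or $|N(F)|<|F|$.

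**Lemma 3.** *With dedicated sensors, structural observability fails if and only if the set $U$ of unmeasured states contains an obstruction.*

**Proof:** The states with no path to a sensor form a set $F\subseteq U$ with $N(F)\subseteq F$, and no path leaves any set of this kind. Hence (a) of Lemma 2 fails exactly when such a nonempty set exists.

Each measured state can be matched to one of its own sensors, while a state in $U$ can only be matched to a row of $\bar A$. By Hall's marriage theorem, (b) fails exactly when $|N(F)|<|F|$ for some $F\subseteq U$. ∎

**Proof of Theorem 2:** We reduce from the NP-complete problem of deciding whether a simple graph $\mathcal G$ has a clique on $k$ vertices [8].

*Step 1) The instance for $l=0$.* Repeatedly delete vertices of degree less than $k-1$, since they lie in no $k$-clique. Suppose $p$ vertices and $r$ edges remain. We may assume $k\ge6$ and $p\ge k+2$, as exhaustive search takes polynomial time otherwise. Put $q=\binom k2$ and $d=q-k-1$. Then
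$$d\ge k+2,\qquad r-p\ge\frac{p(k-3)}2\ge\frac{k(k-3)}2>d.$$
Choose an edge at each of $k+2$ vertices, and number the edges so that the chosen ones come first. The first $d$ edges then cover at least $k+2$ vertices.

Let $\bar H$ be the $p\times r$ vertex–edge incidence pattern, and let $\bar{\mathbf 1}$ denote a block of free entries. Define
$$\bar A=\mathbf{col}\{\bar{\mathbf 1}_{d\times r},\ \bar H,\ 0_{(r-d-p)\times r}\},\qquad \bar C=\bar I_r.$$
Identify state $j$ with edge $j$. If a nonempty set $F$ of edges covers $v$ vertices, then
$$\{1,\dots,d\}\subseteq N(F),\qquad |N(F)|=d+v.\tag{2}$$

*Step 2) Small obstructions are cliques.* The $q$ edges of a $k$-clique form an obstruction, since (2) gives $|N(F)|=d+k=q-1$.

Conversely, let $F$ be an obstruction with $|F|\le q$ that covers $v$ vertices. If $N(F)\subseteq F$, then $F$ contains the first $d$ edges. This gives $|F|\ge|N(F)|\ge d+k+2>q$, a contradiction. Hence $d+v<|F|$, and so
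$$\binom k2-k+v\ \le\ |F|\ \le\ \min\left\{\binom k2,\binom v2\right\}.$$
The first upper bound gives $v\le k$. The second gives $k(k-3)\le v(v-3)$, and hence $v\ge k$. Thus $F$ consists of $\binom k2$ edges on $k$ vertices, and it is a clique.

By Lemma 3, the optimum of Problem 2 is at most $q$ if and only if $\mathcal G$ has a $k$-clique.

*Step 3) Arbitrary $l$.* Add $l$ unmeasured states, each with a self-loop, an arc to state $1$, and no other arcs. Old obstructions remain obstructions. Conversely, let $F$ be an obstruction of the enlarged system, and let $F_0$ be its set of old states.

- If $|N(F)|<|F|$, then $|N(F_0)|<|F_0|$, because each new state of $F$ lies in $N(F)\setminus N(F_0)$.
- If $N(F)\subseteq F$, then $N(F_0)\subseteq F_0$. Also $1\in F_0$, because every state has an arc to state $1$.

In both cases $F_0$ is an old obstruction, so the optimum is unchanged by Lemma 3. Finally, Problem 4 coincides with Problem 2 on these instances. ∎

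In [3], the incidence pattern is placed in the output matrix, and Problems 2 and 4 require separate reductions. An identity sensor configuration appears, in dual form, in [6, Theo. 5], but with nonuniform costs. Here the ordering of the edges ensures that removing $q$ sensors cannot violate condition (a), so unit costs suffice.

## VI. Conclusions

The minSRO and the minSBO are NP-hard for numerical and for structured systems, even when each state has exactly one dedicated sensor. In the numerical case, a Gram matrix reduces the proof to two facts: a nonzero polynomial of degree at most $k$ has at most $k$ roots, and the sum of the roots of a monic polynomial can be read from its second coefficient. As in [3], the numerical instances have entries of polynomial encoding length, and strong NP-hardness is not claimed for Problems 1 and 3.
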